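# Sampling Well-Rounded and Symmetric Polytopes in Matrix Multiplication Time with Reflective Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a sampler for uniform, exponential and Gaussian densities restricted to a polytope with $m$ facets. It is built from Reflective Hamiltonian Monte Carlo (ReHMC) and needs neither a warm start nor an isotropic transformation. If the polytope is well-rounded, or if the mean of the target is known, as under central symmetry, a sample costs $\tilde O(m^\omega+m^{9/4})$ arithmetic operations. With the recent bound $\omega\le 9/4$ this is $m^{9/4+o(1)}$, the cost of solving one dense linear system. For an arbitrary polytope the cost is $\tilde O(m^{19/8})$. The best earlier bound known to us is $\tilde O(m^{\omega+1})$. The sampler learns its mass matrix from its own collisions, and the centered logarithmic Brunn–Minkowski inequality shows that this matrix is a good preconditioner.

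## 1 Introduction

Drawing a point from a density $\pi\propto e^{-f}$ on a polytope $K\subset\mathbb R^d$ is a basic step in volume computation, constrained Bayesian inference and metabolic flux analysis. Chalkis, Fisikopoulos, Papachristou and Tsigaridas [CFPT21] proposed ReHMC for this task. In their implementation a reflection costs $O(m)$ operations once the inner products of the facet normals are stored. For well-rounded polytopes they state a mixing bound of $\tilde O(\kappa d^2\ell^2)$ steps, where $\kappa$ is the condition number and $\ell$ is an assumed bound on the reflections per step. They ask whether this is tight and whether other integrators do better.

Behind these questions lies a simpler one. With all preprocessing counted, does a sample cost more than linear algebra on the constraint matrix?

**Our Contribution.** We treat convex quadratic $f$, which includes $f=0$ and the targets in the experiments of [CFPT21]. Call $(x_0,M)$ a *$\gamma$-rounding* if
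$$\{x:\|x-x_0\|_M\le1\}\subseteq K,\qquad f(x_0)\le\min_Kf+m,\qquad \mathbb E_\pi\|x-x_0\|_M^2\le\gamma^2 .$$
Theorem 2 gives the following expected costs from a cold start.

| Given | Reflections | Operations |
|---|---|---|
| A $\gamma$-rounding with $\gamma=\tilde O(\sqrt m)$, or the mean of $\pi$ | $\tilde O(m^{5/4})$ | $\tilde O(m^\omega+m^{9/4})$ |
| Only an interior point | $\tilde O(m^{11/8})$ | $\tilde O(m^{19/8})$ |

Rounding by covariance estimation takes at least $d$ samples. We estimate instead the pressure that the particle exerts on each facet, since one trajectory carries information about many facets at once. A reverse Cramér–Rao inequality shows that the resulting mass matrix is light enough for fast mixing. A second inequality shows that it is heavy enough to keep the number of reflections small, even far from equilibrium.

**Notation.** Let $s_i(x)=b_i-a_i^\top x$, $K=\{s\ge0\}$ and $K_\delta=\{s\ge\delta\}$ for $\delta\in\mathbb R^m$. The potential is $f(x)=\frac12\|Fx\|^2+c^\top x$, where $F$ has at most $m$ rows. We are given $R$ such that $\mathbb B(0,1)\subseteq K\subseteq\mathbb B(0,R)$ and $f$ varies by at most $R$ on $K$. We may assume that the $a_i$ are distinct unit vectors and that $b_i\le R$.

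We count exact real operations, including elementary functions and standard random variates. The number $\omega$ is any admissible matrix multiplication exponent.

For accuracy $\varepsilon$, put $L=\lceil C_0\log(mR/\varepsilon)\rceil$, with $C_0$ larger than all other constants. The notation $\tilde O$ hides powers of $L$, and $\lesssim$ hides absolute constants. An event of probability $e^{-\Omega(L)}$ is *negligible*. Since $m$ is used only as an upper bound, we may assume that $m^{1/8}\ge L$ and that $m^{1/8}$ and $R$ are powers of two.

For a log-concave law $\mu$ on $K$, write $\bar x$ for its mean and $\Sigma$ for its covariance, and let $r_i=r_i(\mu)=\mathbb E_\mu s_i$. The *pressure* $\lambda_i$ is the density of $s_i$ at $0$. Put $H=\sum_ia_ia_i^\top/r_i^2$. We use four standard facts.

- **(F1)** $\mu(s_i\ge\theta r_i)\ge e^{-\theta}$ for $0\le\theta\le1$, $\lambda_ir_i\le1$, and $\mathbb E s_i^2\le2r_i^2$. Norms of affine maps have exponential tails on the scale of their mean (Borell's lemma). Hence $\tilde O(1)$ samples give estimates $\hat r_i\in[r_i/2,r_i]$.
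- **(F2)** If $\mu$ is isotropic, $\nu$ is log-concave and $\Pi$ is an orthogonal projection, then $\mathbb E_\nu\|\Pi x\|^2\lesssim\operatorname{rank}\Pi+\mathrm{KL}(\nu\|\mu)^2$. This follows from Paouris' inequality [P06], the entropy inequality and Borell's lemma.
- **(F3)** If $\Sigma\preceq I$, then $\mathbb E|g-\mathbb Eg|\lesssim\sqrt L\,\mathbb E\|\nabla g\|$, and 1-Lipschitz functions concentrate exponentially on the scale $\sqrt L$ [K23].
- **(F4)** Contracting any law $\nu$ on $K$ by $1/2$ about its mean gives a law on $K_{r(\nu)/2}$. By Jensen's inequality this adds at most $d$ to $\mathrm{KL}(\nu\|\mu)$.

## 2 Related Work

**Reflective samplers.** The billiard walk is due to Gryazina and Polyak [GP14], and exact HMC for truncated Gaussians to Pakman and Paninski [PP14]. Eberle and Lörler [EL24] proved ballistic relaxation for reflected dynamics. Liu, Peng, Stepin and Tang [LPST26] used this to round a convex body with $\tilde O(d^3)$ membership queries, and showed that this is optimal for rounding. Kook and Vempala [KV26] sample near-isotropic densities from a cold start with $\tilde O(d^{5/2})$ queries.

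**Barrier methods.** Weighted Dikin walks mix in $\tilde O(d^2)$ steps [CK26]. Gu, Shi, Tian and Yang [GSTY26] sample a polytope in $\tilde O(m)$ iterations of cost $O(md^{\omega-1})$.

**Borrowed ideas.** The Wasserstein second-derivative argument behind Lemma 1(a) was developed for unconstrained HMC by Mitra, Srinivasan, Wang and Wibisono [MSWW26]; see Bou-Rabee [B26] for a version with smoothing. We add walls and use the boundary term to control impulses.

The pressure matrix in Lemma 4 defines the ellipsoid of Lutwak, Yang and Zhang, who proved the opposite, Cramér–Rao, comparison [LYZ02]. Our intermediate targets follow Gaussian cooling [CV18], and Lemma 6 uses the conditional laws of the proximal sampler [LST21]. Lemma 9 adapts width reduction [CKMST11], in the reweighting form of Ene and Vladu [EV19].

## 3 Algorithm

### 3.1 ReHMC

**Hamiltonian Dynamics.** Let $\mu\propto e^{-q}\mathbf 1_K$, where $q$ is quadratic with Hessian $P\succ0$. One *step* draws $v\sim\mathcal N(0,P^{-1})$ and follows
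$$\dot x=v,\qquad\dot v=-P^{-1}\nabla q(x)$$
for a random time with density $\cos t$ on $[0,\pi/2]$.

At facet $i$ the velocity jumps to $v-IP^{-1}a_i$. The *impulse* $I>0$ is chosen so that afterwards $a_i^\top v=-u\|a_i\|_{P^{-1}}$, where $u>0$ is a fresh variable with density $ue^{-u^2/2}$. This is the thermal wall of kinetic theory. Let $J_i$ be the sum of $I\cos t$ over the hits of facet $i$ when the trajectory is run on all of $[0,\pi/2]$.

**Lemma 1** (App. A). *Start from a law $\nu$ with bounded density, and let $D=\mathrm{KL}(\nu\|\mu)$.*

(a) *After one step the divergence from $\mu$ is at most $2D/3$.*

(b) *The step hits facet $i$ at most $\|a_i\|_{P^{-1}}\mathbb EJ_i$ times in expectation. For every law $\sigma$ on $K\cap K_\delta$,*
$$\textstyle\sum_i\delta_i\,\mathbb EJ_i\le2D+\mathrm{KL}(\sigma\|\mu).$$

(c) *If $\nu=\mu$, then $\mathbb EJ_i=\lambda_i$ and $\mathbb Ee^{r_iJ_i/4}\le2$.*

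**Cost per step.** Between reflections each slack is a sinusoid plus a constant. We store $P^{-1}a_i$ and $a_i^\top P^{-1}a_j$, which takes $O(m^\omega)$ operations. A step then costs $O(m^2)$, plus $O(m)$ per reflection.

**Targets.** Let $\psi(a)=-\log\Pr[t\ge a]$, where $t$ is a standard normal conditioned on $[0,2]$. On $[0,1]$ the function $\psi$ is convex and $\frac12\le\psi'\le2$. For $0\le\alpha\le1$ define a weak barrier
$$W(x)=\sum_i\chi(s_i(x)),\qquad\chi(s)=\sum_{\rho=2^j,\ |j|\le L}\psi\big(\alpha(1-s/\rho)_+\big).$$
Then $0\le W\le6\alpha mL$ and $|\chi'(s)|\le4\alpha/s$.

A *target* $(Q,\alpha)$ is a law $\mu\propto\pi e^{-Q-W}$, where $Q\ge0$ is a convex quadratic and $P=\nabla^2(f+Q)\succ0$. Every target below has $Q\le e^{O(L)}$ on $\mathbb B(0,R)$. We call it *tame* if $Q\le e^{L/4}$ there. Its *energy* is
$$E(\mu)=-\log\mathbb E_\pi e^{-Q-W}=\min_\nu\big\{\mathrm{KL}(\nu\|\pi)+\mathbb E_\nu(Q+W)\big\}\ge0,$$
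with the minimum attained at $\mu$. For every $\nu$,
$$\mathrm{KL}(\nu\|\pi)\le\mathrm{KL}(\nu\|\mu)+E(\mu),\qquad\mathrm{KL}(\nu\|\mu)\le\mathrm{KL}(\nu\|\pi)+\mathbb E_\nu(Q+W).\tag{1}$$

**Lemma 2** (App. A). *From any point of $K$, $O(L)$ steps sample a target $\mu$ up to negligible total variation, at $\tilde O(m)$ operations per reflection. If the starting law has divergence at most $D$ from $\mu$, the expected number of reflections is*
$$\textstyle\tilde O\big(m+D+\sum_i\Lambda_i\|a_i\|_{P^{-1}}\big)$$
*for a vector $\Lambda\ge0$ satisfying*
$$\langle\Lambda,\delta\rangle\lesssim1+D+\alpha mL+\mathrm{KL}(\sigma\|\mu)\quad\text{for all }\delta\ge0\text{ and all laws }\sigma\text{ on }K_\delta.\tag{2}$$
*Moreover, $\tilde O(N)$ samples give unbiased estimates $\hat\lambda_i\ge0$ with $|\hat\lambda_i-\lambda_i|\le\lambda_i/2+1/(Nr_i)$ outside a negligible event.*

By coupling, we treat each output as an exact sample independent of the past, and we omit negligible events from statements. A *move* from $\nu$ to $\mu$ starts at a sample of $\nu$ taken after $\mu$ is fixed. A *draw* starts at the previous output for the same target, so it has $D=0$.

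### 3.2 Running Time Analysis

**Geometric Means.** The logarithmic Brunn–Minkowski inequality was conjectured in [BLYZ12] and proved for symmetric bodies in [O26a]. We use its centered version.

**Theorem 1** (Liu, Sun and Xiong [LSX26]). *Let $B_0,B_1\subset\mathbb R^n$ be convex bodies with centroid $0$ and support functions $h_0,h_1$. Then $\{x:\langle x,u\rangle\le\sqrt{h_0(u)h_1(u)}\text{ for all }u\}$ has volume at least $\sqrt{|B_0||B_1|}$.*

It supplies laws that stay away from the walls, which is what (2) requires.

**Lemma 3** (App. B). *Let $\mu^\circ\propto e^{-q}\mathbf 1_K$ with $q$ a convex quadratic. Let $\nu$ be a random law on $K$, and let $p\in\mathbb R_+^m$. There is a log-concave $\sigma$ with mean slacks $\mathbb Er_i(\nu)$, supported on $K_\delta$, such that*
$$\delta_i=\mathbb Er_i(\nu)-e^{\mathbb E\log r_i(\nu)-p_i},\qquad\mathrm{KL}(\sigma\|\mu^\circ)\le\mathbb E\,\mathrm{KL}(\nu\|\mu^\circ)+\textstyle\sum_ip_i .$$

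**Pressure and Covariance.** The pressures control the covariance from both sides.

**Lemma 4** (App. B). *Let $\mu$ be a target.*

(a) $P+\sum_i\lambda_ia_ia_i^\top/r_i\preceq\Sigma^{-1}$.

(b) *Let $1\le N\le m$ and $\alpha\le N^{-2}$. If $B\succeq\sum_iw_ia_ia_i^\top$ with all $w_i>0$, then*
$$\operatorname{tr}(\Sigma B)^{-1}\le2\operatorname{tr}(PB^{-1})+CL^2\sum_i\frac1{w_i}\Big(\lambda_i+\frac1{Nr_i}\Big)^2 .$$

**Adapted Mass Matrices.** Call $A$ *$N$-adapted* to $\mu$ if
$$A\succeq H/N^2\qquad\text{and}\qquad\operatorname{tr}(\Sigma A+N^{-2}I)^{-1}\le L^5m .$$
In the next two lemmas, $1\le N\le\sqrt m$ and $\mu$ is a tame target with $\alpha\le N^{-2}$.

**Lemma 5** (App. C). *Let $A$ be $N$-adapted, and let $p\in[0,1]^m$ have $\sum_ip_i=\tilde O(m/N^2)$. There is a log-concave $\sigma$ on $K_\delta$ with mean $\bar x$ such that*
$$\mathrm{KL}(\sigma\|\mu)=\tilde O(m/N^2),\qquad N^2\delta_i\gtrsim\|a_i\|_{A^{-1}}+r_i+N^2p_ir_i .$$

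Thus $\sum_i\Lambda_i\|a_i\|_{A^{-1}}=\tilde O(m)$ in any run for which the right side of (2) is $\tilde O(m/N^2)$ at this $\sigma$.

**Lemma 6** (App. C). *One can compute an $N$-adapted $A\preceq CL(\Sigma^{-1}+H/N^2)$ using $\tilde O(1)$ draws from $\mu$, together with $\tilde O(Nm)$ further reflections and $\tilde O(m^\omega+Nm^2)$ further operations.*

**Refinement.** The next inequality compares a target with any other law. The barrier contributes the sum of slack ratios.

**Lemma 7** (App. D). *Let $\mu$ be a tame target and let $\nu$ be log-concave on $K_\delta$, with $\delta\ge0$. Let $X\sim\mu$ and $Y=T(X)$, where $T$ is the Brenier map to $\nu$ in coordinates making $\mu$ isotropic. With $\varphi(t)=t-1-\log t$,*
$$\mathrm{KL}(\mu\|\pi)+\langle\lambda,\delta\rangle+\mathbb E\operatorname{tr}\varphi(\nabla T)+\frac\alpha{128}\sum_i\frac{r_i(\nu)}{r_i}\le\mathrm{KL}(\nu\|\pi)+\mathbb E\langle\nabla Q(X),Y-X\rangle+4\alpha m .$$

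For $1\le\Delta\le m$, put $N^2=m/\max(\Delta,\sqrt m)$ and $\tau^2=L^{20}\max(\Delta,\sqrt m)$. A *round* starts from a tame target $\mu$ with $\alpha=\Delta/(6mL)$ and proceeds as follows.

1. Compute $A$ by Lemma 6 and draw $z\sim\mu$.
2. Set $Q'(x)=\|x-z\|_A^2/(2\tau^2)$ and choose $\alpha'\le\alpha$.
3. Move to the target $\mu'=(Q',\alpha')$.

Write $\mathcal D(\mu)=\mathrm{KL}(\mu\|\pi)+\mathrm{KL}(\pi\|\mu)=\mathbb E_\pi(Q+W)-\mathbb E_\mu(Q+W)$.

**Lemma 8** (App. D). *A round has the following properties.*

(a) *$\mathbb E_\mu Q'\le\sqrt m/L$. If $E(\mu)=\tilde O(m/N^2)$, the move and each draw from $\mu'$ take $\tilde O(\tau m)$ reflections.*

(b) *If $\Delta\ge\sqrt m$ and $\mathbb E_\mu Q\lesssim\Delta$, then $\mathbb E_\pi Q'\le(\Delta+\mathbb E_\pi Q)/L$.*

(c) *If $\Delta\le\sqrt m$ and $\mathcal D(\mu)\le6\Delta$, then $\mathbb E_\pi Q'\le\sqrt m$ and $\mathcal D(\mu')\le1+\Delta/L+12\alpha'mL$. If also $\Delta\le2$ and $\alpha'=0$, there is an interval of length 4 that contains $Q'$ outside a negligible event, under both $\pi$ and $\mu'$.*

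**Cold Starts.** When no rounding is given, the following lemma provides the first target.

**Lemma 9** (App. E). *With probability $0.9$, using $\tilde O(m^{11/8})$ reflections and $\tilde O(m^\omega+m^{19/8})$ operations, one can construct and sample a tame target with $\alpha=m^{-1/4}$ and energy $O(Lm^{3/4})$. Each draw from it takes $\tilde O(m^{9/8})$ reflections.*

**Main Result.**

**Theorem 2.** *A point within total variation $\varepsilon$ of $\pi$ can be generated at the following expected cost.*

(i) *Given a $\gamma$-rounding with $\sqrt m\le\gamma\le m$: $\tilde O(m\sqrt\gamma)$ reflections and $\tilde O(m^\omega+m^2\sqrt\gamma)$ operations.*

(ii) *In general: $\tilde O(m^{11/8})$ reflections and $\tilde O(m^{19/8})$ operations.*

*Proof.* Suppose first that we have a target with $\alpha=\Delta/(6mL)$ and $\mathbb E_\pi Q\le\Delta$, where $\Delta\ge\sqrt m$, and that its draws take $\tilde O(m\sqrt\Delta)$ reflections. Run rounds with $\alpha'=\alpha/2$, halving $\Delta$ each time, until $\Delta<2$.

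While $\Delta\ge\sqrt m$, Lemma 8(b) maintains $\mathbb E_\pi Q\le\Delta$. This bounds each of $E$, $\mathcal D$ and $\mathbb E_\mu Q$ by $2\Delta$. Afterwards Lemma 8(c) maintains $\mathcal D\le6\Delta$ and $E\le2\sqrt m$. All these targets are tame by App. A.3.

Run one last round with $\alpha'=0$. Draw $x'\sim\mu'$, then draw $x\sim\mu'$ repeatedly, accepting with probability $\min(1,e^{Q'(x)-Q'(x')-4})$. Since $\pi\propto\mu'e^{Q'}$, Lemma 8(c) shows that this takes $O(1)$ trials and samples $\pi$ up to negligible error. As $N\le\tau$, Lemmas 6 and 8(a) bound the total by $\tilde O(m\sqrt\Delta)$ reflections and $\tilde O(m^\omega+m^2\sqrt\Delta)$ operations, for the initial $\Delta$.

For (i), take $\Delta=\gamma$ and $Q=\|x-x_0\|_M^2/\gamma$. Start from the uniform law on $(1-e^{-L})x_0+e^{-L}\mathbb B(0,1)$. It has divergence $O(mL)$ from the target and is supported on $K_{s(x_0)/2}$. Use it also as $\sigma$ in (2). Since $\|a_i\|_{P^{-1}}\le\sqrt\gamma\,s_i(x_0)$, the move and each draw take $\tilde O(m\sqrt\gamma)$ reflections.

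For (ii), apply Lemma 9, set $\Delta=6Lm^{3/4}$, and run $L$ rounds with $\alpha'=\alpha$. Restart if tameness fails, if a constant-factor estimate of $\mathbb E_\mu Q$ exceeds $C\Delta$, or if the cost exceeds a budget of the order claimed in (ii).

Each of these rounds adds at most $\mathbb E_\mu Q'\le\Delta/L$ to the energy, so an attempt finishes with probability at least $1/2$. In any attempt that finishes, Lemma 8(b) gives $\mathbb E_\pi Q\le\Delta$ for the last two targets. The first paragraph then applies, and $\omega<19/8$.

Finally, stop the algorithm if it exceeds $C/\varepsilon$ times its cost bound. Negligible events then do not affect the expectation. ∎

**Implications for Uniform Sampling.** If $x_0$ is the mean of $\pi$, then $M=\sum_ia_ia_i^\top/s_i(x_0)^2$ gives a $\sqrt m$-rounding. This follows from (F1) and the standard bound $\mathbb E_\pi f\le\min_Kf+d$. By $\omega\le9/4$ [O26b], every polytope with known centroid can therefore be sampled uniformly in $m^{9/4+o(1)}L^{O(1)}$ operations. This covers all centrally symmetric polytopes, however skewed. The same bound holds for well-rounded polytopes, where $\mathbb E_\pi\|x\|^2=\tilde O(d)$ and we take $M=I$.

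## 4 Discussion

**Optimality.** Consider the symmetric polytope $\{(x,t):\|Bx-tb\|_\infty\le\eta,\ |t|\le1\}$, with $B$ invertible. A uniform point satisfies $\|B(x/t)-b\|_\infty\le4\eta$ with probability at least $3/4$. An exponent below $9/4$ for symmetric polytopes would thus give the same improvement for solving dense linear systems to high accuracy.

**Scope.** The bounds are most useful when $m$ is close to $d$. We have not optimized the logarithmic factors, analyzed finite precision or run experiments.

## 5 Conclusions & Future Work

Once a rounding or the mean is known, a truncated Gaussian can be sampled in matrix multiplication time. For arbitrary polytopes we fall short of this by a factor $m^{1/8}$, all of which is spent on locating the mean. Removing that factor, and treating non-quadratic potentials at the same cost, remain open.

# Supplementary Material

## A Reflective Dynamics

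### A.1 Proof of Lemma 1

Change coordinates so that $q=\|x\|^2/2$.

**Stationarity.** The flow between collisions preserves the boundary flux of $\mu\otimes\mathcal N(0,I)$, and the reflection rule sends incoming flux to outgoing flux. So this law is subinvariant for the process killed at a ridge or at an accumulation of collisions. Ridges carry no flux and the total flux is finite, so killing has probability zero and the law is invariant. In stationarity, facet $i$ is hit at rate $\lambda_i\|a_i\|/\sqrt{2\pi}$ with mean impulse $\sqrt{2\pi}/\|a_i\|$. Hence $\mathbb EJ_i=\lambda_i$.

**Reduction to one inequality.** Extend the stationary path to negative times by running an independent trajectory from $(x_0,-v_0)$ backwards. Let $\mathbb P$ be its law on $[-2,2]$. Let $\bar J_i$ be half the sum of $I\cos t$ over the hits of facet $i$ in $[-\pi/2,\pi/2]$.

Let $\mathbb Q$ have bounded density with respect to $\mathbb P$. Put $D=\mathrm{KL}(\mathbb Q\|\mathbb P)$, and let $D_t$ be the divergence from $\mu$ of the law of $x_t$ under $\mathbb Q$. We claim that
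$$\frac32\int_{-\pi/2}^{\pi/2}D_t\cos t\,dt+\sum_i\delta_i\,\mathbb E_{\mathbb Q}\bar J_i\le2D+\mathrm{KL}(\sigma\|\mu).\tag{3}$$

Take $d\mathbb Q/d\mathbb P=(d\nu/d\mu)(x_0)$. By time symmetry, (3) gives the inequality in (b), and with $\sigma=\mu$, $\delta=0$ it gives (a). Every hit has $I\|a_i\|\ge u$, where $u$ is fresh and $\mathbb Eu>1$. The step survives to time $t$ with probability $1-\sin t\le\cos t$. This gives the count in (b).

For (c), let $\sigma$ be $\mu$ conditioned on $s_i\ge r_i$. By (F1) and (3), $r_i\mathbb E_{\mathbb Q}\bar J_i\le2D+1$ for every $\mathbb Q$. The Donsker–Varadhan formula gives $\mathbb E_{\mathbb P}e^{r_i\bar J_i/2}\le e^{1/2}$, and $J_i\le2\bar J_i$.

**Proof of (3).** Put $\tilde x_t=x_{t+\eta\xi}+\eta Z$ and $\tilde v_t=v_{t+\eta\xi}$. Here $\xi$ has a smooth density on $[-1,1]$, $Z$ has density proportional to $e^{-\sqrt{1+\|z\|^2}}$, and both are independent of the path.

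Let $\rho_t$ be the density of $\tilde x_t$. Let $\bar v$ and $\Theta$ be the conditional mean and covariance of $\tilde v_t$, and let $\iota_i$ be the similarly smoothed expected impulse density on facet $i$. Since $K$ is bounded, the fields $\bar v$, $\Theta$, $\iota_i/\rho$ and $\nabla\log\rho$ are smooth and bounded, with bounded derivatives. The equations of motion give
$$\partial_t\rho+\operatorname{div}(\rho\bar v)=0,\qquad\rho(\partial_t+\bar v\cdot\nabla)\bar v=-\operatorname{div}(\rho\Theta)-\rho\,\mathbb E[x_{t+\eta\xi}\mid\tilde x_t]-\sum_ia_i\iota_i .$$

Let $g(t)=\frac12W_2^2(\rho_t,\sigma)$ and let $T$ be the Brenier map at time $t$. Moving $x$ along the flow of $\bar v$ while keeping $T(x)$ fixed gives an upper bound for $g$ that touches it at $t$. Thus $g$ is semiconcave, and in the sense of distributions
$$g''\le\int\rho\big(\|\bar v\|^2+\operatorname{tr}\Theta-\operatorname{tr}(\Theta\nabla T)-\langle x,x-T\rangle\big)-\sum_i\int\big(s_i(T)-s_i(x)\big)\iota_i+O(\eta).$$
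In the integration by parts we dropped the singular part of the derivative of $T$, which is positive semidefinite. We now use four facts.

- $\operatorname{tr}(\Theta\nabla T)\ge d+\log\det\Theta+\log\det\nabla T$. Also $\int\rho\log\det\nabla T$ is the entropy of $\sigma$ minus that of $\rho$ [M97].
- $\langle x,x-T\rangle=q(x)-q(T)+\frac12\|x-T\|^2$.
- $\|\bar v\|^2+\operatorname{tr}\Theta-d-\log\det\Theta$ is at most twice the conditional divergence of $\tilde v_t$ from $\mathcal N(0,I)$. By convexity and the chain rule, the average of that divergence is at most $D-\mathbb E_\xi D_{t+\eta\xi}$.
- $s_i(T)\ge\delta_i$, and $\int s_i\iota_i=0$ because $Z$ is symmetric.

With $\mathcal F=\mathrm{KL}(\cdot\|\mathcal N(0,I))-\mathrm{KL}(\mu\|\mathcal N(0,I))$ these give
$$g''+g+\sum_i\delta_i\int\iota_i\le2\big(D-\mathbb E_\xi D_{t+\eta\xi}\big)-\mathcal F(\rho_t)+\mathcal F(\sigma)+O(\eta).$$
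Integrate against $\cos t$ on $[-\pi/2,\pi/2]$, and note that $\int(g''+g)\cos t\,dt=g(\pi/2)+g(-\pi/2)\ge0$. The functional $\mathcal F$ is lower semicontinuous, bounded below, and equal to $\mathrm{KL}(\cdot\|\mu)$ for laws on $K$. Fatou's lemma gives (3) as $\eta\to0$. ∎

### A.2 Proof of Lemma 2

For each $i$ and each scale $\rho$, add a variable $t_{i\rho}\in[0,2]$ with potential $t_{i\rho}^2/2$ and the coupling constraint $t_{i\rho}\ge\alpha(1-s_i/\rho)$. This step is skipped when $\alpha=0$. The result is a truncated Gaussian with $O(mL)$ facets and $x$-marginal $\mu$. Each column of its Gram matrix is computed from one stored column in $O(mL)$ operations. Lifting a law by the conditional distribution of $t$ preserves its divergence from the target.

Before lifting, replace $x$ by $(1-\eta)x+\eta U$, where $U$ is uniform in $\mathbb B(0,1)$ and $\eta=e^{-CL}$. By convexity this adds at most $e^{-L}$ to the divergence of the starting law. Conditionally on $x$, the divergence is now $e^{O(L)}$. So $O(L)$ steps suffice by Lemma 1(a).

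For a lifted facet $\mathsf F$, let $\Lambda_{\mathsf F}$ be the average of $\mathbb EJ_{\mathsf F}$ over the steps. Each new facet has mean slack at least $1/4$. Hence Lemma 1(b) and (F4) give $\sum_{\mathsf F\text{ new}}\Lambda_{\mathsf F}\lesssim D+mL$.

Let $\Lambda_i$ be the value on the original facet $i$, plus $\sum_\rho\alpha/\rho$ times the values on its coupling facets. A coupling normal has norm at most $1+\alpha\|a_i\|_{P^{-1}}/\rho$, which gives the reflection count. On the lift of $\sigma$, its slack is at least $\alpha\delta_i/\rho-\alpha$, which gives (2).

The estimates $\hat\lambda_i$ are averages of $J_i$ over independent stationary trajectories. Apply Bernstein's inequality after truncating $r_iJ_i$ at $CL$, using Lemma 1(c). ∎

### A.3 Size bounds

Suppose a convex potential varies by at most $B$ on $K$. The perturbation above with $\eta=c/(d+B)$ changes its law by at most $1/100$ in total variation. Hence $r_i\gtrsim\eta$ and $\Sigma\succeq c\eta^2I/d$.

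It follows that tame targets have $2^{-L}\le r_i\le2^{L-2}$ and $\Sigma^{-1},H\preceq e^{O(L)}I$. Applied to $\pi$, it gives $\max_{\mathbb B(0,R)}Q\le(mR)^{O(1)}\mathbb E_\pi Q$. So a target with $\mathbb E_\pi Q\le(mRL)^{O(1)}$ is tame.

## B Geometric Inequalities

### B.1 Proof of Lemma 3

Let $P=\nabla^2q$. For $h\in(0,\infty)^m$ put $C_h=\{x:a_i^\top x\le h_i\ \forall i\}$ and
$$G(h)=\min_\theta\log\int_{C_h}e^{\theta^\top x-\|x\|_P^2/2}dx .$$
The minimizing tilted law has mean zero. It maximizes entropy minus $\frac12\mathbb E\|x\|_P^2$ among mean-zero laws on $C_h$, and the maximum is $G(h)$. By the envelope theorem, $\partial_iG$ is its pressure. So $0\le h_i\partial_iG\le1$ by (F1).

*The function $G$ is concave in $\log h$.* To see this, consider the convex body
$$B_n(h,e)=\Big\{(x_1,\dots,x_n)\in C_h^n:\ \sum_jx_j=0,\ \sum_j\|x_j\|_P^2\le ne\Big\}$$
inside the subspace $\sum_jx_j=0$. It is invariant under permutations of the $x_j$, so its centroid is $0$. Theorem 1 gives
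$$|B_n(\sqrt{hh'},\sqrt{ee'})|^2\ge|B_n(h,e)|\,|B_n(h',e')| .$$
Let $I_n(h)$ be the integral of $e^{-\sum_j\|x_j\|_P^2/2}$ over $C_h^n\cap\{\sum_jx_j=0\}$. It is within a factor $O(n)$ of $\sup_ee^{-ne/2}|B_n(h,e)|$. Tilting to mean zero and applying the local limit theorem gives $n^{-1}\log I_n(h)\to G(h)$. Since $\sqrt{ee'}\le(e+e')/2$, we obtain midpoint concavity, and $G$ is continuous.

Normalize $q$ so that $e^{-q}$ is the density of $\mu^\circ$. A law with mean $z$ has divergence at least $q(z)-G(s(z))$ from $\mu^\circ$.

Let $z$ be the average of the means of $\nu$, and put $h_i'=e^{\mathbb E\log r_i(\nu)-p_i}$. Let $\sigma$ be the maximizer for $G(h')$, translated by $z$. Its divergence is $q(z)-G(h')$. The claim follows from Jensen's inequality for $q$ and for $G$, together with $h_i\partial_iG\le1$. ∎

### B.2 Proof of Lemma 4

**(a)** First let $\alpha=0$, and define $G$ with $q=f+Q$. The function $z\mapsto q(z)-G(s(z))$ is the Cramér transform of $\mu$ up to a constant, so its Hessian at $\bar x$ is $\Sigma^{-1}$. Concavity gives
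$$G(s(z))\le G(r)+\sum_i\lambda_ir_i\log\frac{s_i(z)}{r_i},$$
with equality at $z=\bar x$. Comparing Hessians proves (a).

For $\alpha>0$, apply this to the lifted law and discard the terms from the new variables and facets. Then take the Schur complement in $x$.

**(b)** Take $\bar x=0$ and $\Sigma=I$. The divergence theorem for the field $B^{-1}x$ gives
$$\operatorname{tr}B^{-1}=\operatorname{tr}(PB^{-1})+\sum_i\lambda_i\,\mathbb E[\langle B^{-1}a_i,x\rangle\mid s_i=0]+\sum_i\mathbb E\big[|\chi'(s_i)|\langle B^{-1}a_i,x\rangle\big].$$
Isotropic log-concave marginals of dimension at most two have density at most $Ce^{-c\|\cdot\|}$. Let $p_i$ be the density of $s_i$ and let $\zeta=|\langle e,x\rangle|$ for a unit vector $e$. For $s\le r_i/2$ and $t\ge0$,
$$p_i(s)\,\mathbb E[\zeta\mathbf 1_{\zeta\ge t}\mid s_i=s]\lesssim\|a_i\|^{-1}e^{-cr_i/\|a_i\|-ct}\lesssim e^{-ct}/r_i .$$

Put $\beta_i=\lambda_i+1/(Nr_i)$. Taking $t=L$ bounds the $i$th boundary term by $CL\beta_i\|B^{-1}a_i\|$. The barrier term has the same bound: take $t=0$ and use $\int|\chi'|\lesssim\alpha L$ for $s\le r_i/2$, and use $|\chi'|\le8\alpha/r_i$ beyond. Finally,
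$$\sum_i\beta_i\|B^{-1}a_i\|\le\Big(\sum_i\beta_i^2/w_i\Big)^{1/2}(\operatorname{tr}B^{-1})^{1/2},$$
and rearranging gives (b). ∎

## C Adapted Mass Matrices

### C.1 Proof of Lemma 5

Take $\bar x=0$ and $\Sigma=I$. Let $\Pi$ project onto the eigenvalues of $A$ below $N^{-2}$. Put
$$B=N^{-2}A^{-1}(I-\Pi)\preceq I,\qquad v_i=\frac{a_i^\top Ba_i}{r_i^2},\qquad p_i'=\frac{a_i^\top A^{-1}\Pi a_i}{N^2r_i^2}.$$
The trace condition gives $\operatorname{tr}B+\operatorname{rank}\Pi=\tilde O(m/N^2)$. The condition $A\succeq H/N^2$ gives $v_i,p_i'\le1$ and $\sum_ip_i'\le\operatorname{rank}\Pi$.

Let $X\sim\mu$ and $Y=B^{1/2}X+\mathcal N(0,I)$, and let $\nu$ be the law of $X$ given $Y$. Then $\mathbb E\,\mathrm{KL}(\nu\|\mu)\le\frac12\operatorname{tr}B$.

Fix $i$, and put $y=r_i(\nu)/r_i$ and $\zeta=-a_i^\top B^{1/2}Y/r_i$. We have $\mathbb Ey=1$, $\mathbb Ey^2\le2$ and $\mathbb E(y-1)\zeta=v_i$. The variable $\zeta$ is log-concave with $\mathbb E\zeta^2\le2v_i$, so $\mathbb E\zeta^2(1+y)\lesssim v_i$. By Cauchy–Schwarz,
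$$v_i\lesssim\mathbb E\frac{(y-1)^2}{1+y}\le2\,\mathbb E(y-1-\log y)=-2\,\mathbb E\log y .$$

Apply Lemma 3 with $\mu^\circ\propto\pi e^{-Q}$ and the vector $p+p'+N^{-2}$. Passing between $\mu$ and $\mu^\circ$ changes divergences by at most $6mL/N^2$. So $\mathrm{KL}(\sigma\|\mu)=\tilde O(m/N^2)$, and
$$N^2\delta_i\gtrsim N^2r_i(v_i+p_i'+N^{-2}+p_i)=\|a_i\|_{A^{-1}}^2/r_i+r_i+N^2p_ir_i .$$
The AM–GM inequality completes the proof. ∎

### C.2 Proof of Lemma 6

Let $X_1,\dots,X_L$ be i.i.d. positive definite matrices with $\mathbb EX_j\preceq S$, each marked good with probability at least $0.9$. Then
$$\frac1L\sum_{j\text{ good}}X_j^{-1}\succeq\frac15S^{-1}\tag{4}$$
outside a negligible event. Indeed, for $S=I$ the operator Jensen inequality gives $\mathbb E(I+X_j)^{-1}\succeq I/2$. The matrix Chernoff bound then applies to $\mathbf 1_{\rm good}(I+X_j)^{-1}$.

Let $\hat H=\sum_ia_ia_i^\top/\hat r_i^2$. Start with $A=P+\hat H$, which is adapted by Lemma 4(b). Repeat the following update $L$ times.

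**Local estimate.** Draw $x\sim\mu$ and set $y=x+\mathcal N(0,10A^{-1})$. The law $\mu_y$ of $x$ given $y$ is a target with Hessian $P+A/10$, and $x$ is a sample from it. Put $g_i=\min(r_i/r_i(\mu_y),100m)$. With $\tilde O(N)$ draws from $\mu_y$, compute $\hat\lambda_i(\mu_y)$ and constant-factor estimates $\hat g_i$. Set
$$w_i=\frac{\hat\lambda_i(\mu_y)}{\hat r_i}+\frac{\hat g_i}{N^2\hat r_i^2},\qquad A_y=P+\frac A{10}+\sum_iw_ia_ia_i^\top .$$

**Upper bound.** Markov's inequality given $y$, together with (F1), gives $\Pr[g_i\ge t]\le4/t$. So $\mathbb Eg_i\lesssim L$. Also $\mathbb E\lambda_i(\mu_y)=\lambda_i$. Lemma 4(a) now yields
$$\mathbb EA_y\preceq A/10+CL(\Sigma^{-1}+H/N^2).$$

**Lower bound.** Call $y$ good if no $g_i$ is truncated and $\sum_ig_i\le CLm$. This has probability at least $0.9$. For good $y$,
$$\Big(\lambda_i(\mu_y)+\frac1{Nr_i(\mu_y)}\Big)^2\lesssim g_iw_i .$$
To check this, use the first term of $w_i$ when $\lambda_i(\mu_y)r_i(\mu_y)\ge4/N$, and the second term otherwise. Lemma 4(b) then gives $\operatorname{tr}(\Sigma_yA_y)^{-1}\lesssim L^3m$, where $\Sigma_y$ is the covariance of $\mu_y$.

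**Averaging.** Let $B$ be the average of $L$ independent copies of $A_y$. Then $B^{-1}\preceq LA_y^{-1}$ for each copy. Since $\mathbb E\Sigma_y\preceq\Sigma$, inequality (4) gives $\operatorname{tr}(\Sigma B)^{-1}\lesssim L^4m$.

Take $L$ independent copies $B_j$ of $B$, and set
$$A'=\frac{\hat H}{N^2}+\Big(\frac1L\sum_jB_j^{-1}\Big)^{-1}.$$
This matrix is adapted. By (4) again, $A'\preceq A/2+CL(\Sigma^{-1}+H/N^2)$. After $L$ updates the claimed upper bound holds.

**Cost.** The runs on $\mu_y$ are stationary up to negligible error. A lifted facet is therefore hit at a rate proportional to its pressure times the norm of its normal. Pressures average over $y$ to those of $\mu$. So the count in Lemma 2 applies with $\mu$, $D=0$ and $A/10$ in place of $P$. By Lemma 5 it is $\tilde O(m)$ per draw. Only $\tilde O(1)$ matrices are formed and factored. ∎

## D Refinement

### D.1 Proof of Lemma 7

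Let $\nu_\theta$ be the law of $(1-\theta)X+\theta Y$. It is supported on $K_{\theta\delta}$. By Prékopa's theorem,
$$\theta\langle\lambda,\delta\rangle\le-\log\mu(K_{\theta\delta})\le\mathrm{KL}(\nu_\theta\|\mu)=\mathrm{KL}(\nu_\theta\|\pi)-\mathrm{KL}(\mu\|\pi)+(\mathbb E_{\nu_\theta}-\mathbb E_\mu)(Q+W).\tag{5}$$
Divide by $\theta$ and let $\theta\to0$. By the Jacobian equation [M97] and convexity of $f$, the derivative of $\mathrm{KL}(\nu_\theta\|\pi)$ at $0$ is
$$\mathbb E\langle\nabla f(X),Y-X\rangle-\mathbb E\operatorname{tr}(\nabla T-I)\le\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\mu\|\pi)-\mathbb E\operatorname{tr}\varphi(\nabla T).$$

The $i$th barrier term has derivative at most $4\alpha-\mathbb E|\chi'(s_i(X))|s_i(Y)$. By App. A.3 there is a scale $\rho\in[2r_i,4r_i]$. With probability at least $1/2$ we have $s_i(X)<\rho$, and then $|\chi'|\ge\alpha/(8r_i)$. By (F1), $s_i(Y)\ge r_i(\nu)/4$ with probability at least $3/4$. So the last expectation is at least $\alpha r_i(\nu)/(128r_i)$. ∎

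### D.2 Proof of Lemma 8

We have $\operatorname{tr}(A\Sigma)\lesssim Lm$, so $\|z-\bar x\|_A^2\lesssim L^3m$ by (F1). Put $y_i=r_i(\pi)/r_i$. By (F1),
$$\mathbb E_\pi\|x-\bar x\|_H^2\le m+2\max_iy_i\sum_iy_i .\tag{6}$$

**(a)** The bound on $\mathbb E_\mu Q'$ is immediate. Let $\sigma$ be given by Lemma 5 with $p=0$. By (F1) and (F2), $\mathbb E_\sigma\|x-\bar x\|_A^2=\tilde O(m+m^2/N^4)$. Hence $\mathbb E_\sigma Q'=\tilde O(m/N^2)$. By (1), both $\mathrm{KL}(\mu\|\mu')$ and $\mathrm{KL}(\sigma\|\mu')$ are $\tilde O(m/N^2)$. The new Hessian dominates $A/\tau^2$, so Lemma 2 gives the cost.

**(b)** Put $Z=\mathbb E_\pi Q$ and $\Gamma=\Delta+\sqrt{\Delta Z}$. Since $Q$ is a nonnegative quadratic, $\langle\nabla Q(X),Y-X\rangle\le2\sqrt{Q(X)Q(Y)}$. Lemma 7 with $\nu=\pi$ gives
$$\mathbb E\operatorname{tr}\varphi(\nabla T)+\alpha\sum_iy_i\lesssim\Gamma .$$
By (5) and displacement convexity, $\mathrm{KL}(\nu_\theta\|\mu)\lesssim\theta\Gamma+\theta^2Z$, which is $O(1)$ at $\theta=1/\Gamma$. The entropy inequality then puts the mean of $\nu_\theta$ within $O(1)$ of $\bar x$ in the $\Sigma^{-1}$ norm. So the mean of $\pi$ is within $O(\Gamma)$ of $\bar x$, and $y_i\lesssim\Gamma$.

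Next, $\|\nabla T\|_{\rm HS}\lesssim\sqrt d+\operatorname{tr}\varphi(\nabla T)$. The map $T$ is $C^1$ inside $K$ by Caffarelli's regularity theorem. Apply (F3) to $\langle\xi,T\rangle$ and average over Gaussian $\xi$. With Borell's lemma this gives $\mathbb E_\pi\|x-\bar x\|_{\Sigma^{-1}}^2\lesssim L(d+\Gamma^2)$.

By (6), $\mathbb E_\pi\|x-\bar x\|_H^2/N^2\lesssim L\Gamma^2$. Since $m\le\Delta^2$, we obtain $\mathbb E_\pi\|x-z\|_A^2\lesssim L^3\Delta(\Delta+Z)$. Divide by $2\tau^2$.

**(c)** By convexity, $\mathbb E\langle\nabla Q(X),Y-X\rangle\le\mathbb E_\pi Q-\mathbb E_\mu Q\le7\Delta$. So Lemma 7 gives $\sum_iy_i\lesssim mL$, and (F2) gives $y_i\lesssim\Delta$.

Let $S=\mathbb E_\pi(x-\bar x)(x-\bar x)^\top$. Applying (F2) to the eigenspaces of $\Sigma^{-1/2}S\Sigma^{-1/2}$ above a large constant $C$ gives $\operatorname{tr}(\Sigma^{-1}S-C)_+\lesssim\Delta^2$. By (6), $\operatorname{tr}(HS)/N^2\lesssim L\sqrt m\Delta$.

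Choose coordinates with $S=I$. Then $A$ splits spectrally as $A_1+A_2$, with
$$\|A_1\|\lesssim L,\qquad\operatorname{rank}A_2\le\operatorname{tr}A_2\lesssim L^2\sqrt m\Delta .$$
Since $A_2\preceq A$, we have $\operatorname{tr}(A_2\Sigma)\lesssim L(\operatorname{rank}A_2+m/N^2)$. Hence $\|z-\bar x\|_{A_2}^2\lesssim L^5\sqrt m\Delta$. Split $Q'=Q_1+Q_2$ accordingly. Then $\mathbb E_\pi Q_2\le\Delta/L^{10}$.

Under $\pi$, the variable $\|x-z\|_{A_1}$ has mean $b\lesssim L^2\sqrt m$. By (F3) its deviation $\zeta$ has exponential tails on the scale $O(L)$. Now
$$Q_1-\mathbb E_\pi Q_1=\frac{2b\zeta+\zeta^2-\mathbb E\zeta^2}{2\tau^2},\qquad\tau^2=L^{20}\sqrt m .$$
Thus $\mathbb E_\pi Q'\le\sqrt m$, $\mathbb E_\pi e^{-2(Q_1-\mathbb EQ_1)}\le2$, and the event $|Q_1-\mathbb EQ_1|>1$ is negligible.

Put $U=Q'+W'$ and $k(t)=\log\mathbb E_\pi e^{-t(U-\mathbb EU)}$. The function $k$ is convex and nonnegative, so
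$$\mathcal D(\mu')=k'(1)\le k(2)\le\log2+2\,\mathbb E_\pi Q_2+12\alpha'mL .$$
If $\Delta\le2$ and $\alpha'=0$, then $Q_2>1$ is negligible under $\pi$ by (F1). Also $\chi^2(\mu'\|\pi)\le e^{k(2)}=O(1)$, so events negligible under $\pi$ are negligible under $\mu'$. ∎

## E Proof of Lemma 9

Let $1\le N\le m^{1/8}$ be a power of two, and put $\Delta=mL/N^2$. Fix a log-concave comparison law $\nu$ with $\mathrm{KL}(\nu\|\pi)\lesssim\Delta$ and mean slacks $h_i\ge(mR)^{-O(1)}$. The algorithm does not know $\nu$. Say that a log-concave $\mu$ has *level $N$* if
$$\mathrm{KL}(\mu\|\pi)\lesssim\Delta,\qquad\sum_ih_i/r_i\lesssim mL,\qquad\sum_i\lambda_i(h_i-4r_i)_+\lesssim\Delta,\tag{7}$$
and if, when $N>1$, it is a tame target with $\alpha=N^{-2}$ and energy $O(\Delta)$. For $N=1$ the third condition follows from the second.

An *epoch* takes a law $\mu$ of level $N_0=\max(1,N/2)$. With probability $1-O(L^{-2})$ it returns a target of level $N$. The output constants in (7) will not depend on the input constants.

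### E.1 One epoch

Use Lemma 2 to find $\beta_i$ with
$$\lambda_i+\frac1{N_0r_i}\le\beta_i\lesssim\lambda_i+\frac1{Nr_i}.$$
For $N_0=1$, simply take $\beta_i=2/\hat r_i$. By (7),
$$\textstyle\sum_i\beta_i(h_i-4r_i)_+\lesssim mL/N.\tag{8}$$

Put $\tau=m^{1/8}$, $\phi=1/(NL^3)$, $U=C\Delta/(\phi\tau)^2=\tilde O(m^{3/4})$ and $n=\lceil(2U)^{1/3}\rceil$. Start with all $u_i=1$. For $t=1,\dots,n$, do the following.

1. Set $w_i=\beta_i^2/(\tau^2u_i)$ and $Q_t=\frac12\sum_iw_is_i^2$. Move from $\mu$ to the target $\mu_t=(Q_t,N^{-2})$.
2. Estimate its mean slacks $r^t_i$ by $\hat r_i^t$, and put $\varrho_{ti}=w_i\hat r_i^t/(\phi\beta_i)$.
3. Whenever $\varrho_{ti}\ge2$, multiply $u_i$ by $\varrho_{ti}$.

Call $t$ *regular* if $\max_i\varrho_{ti}\le n$. Return $\mu_t$ for a uniformly random regular $t$. All $\mu_t$ are tame, because $w_i\lesssim(mL/h_i)^2$.

**Energy.** Testing with $\mu$ gives $E(\mu_1)\lesssim\Delta$. Testing with $\mu_t$ gives
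$$E(\mu_{t+1})\le E(\mu_t)-\mathbb E_{\mu_t}(Q_t-Q_{t+1}).$$
An update of $u_i$ thus lowers the energy by at least $\frac14w_i(\hat r_i^t)^2=\frac14\phi^2\tau^2\varrho_{ti}u_i^{\rm new}$. Energy is nonnegative, so
$$\textstyle\sum_{\rm updates}\varrho_{ti}u_i^{\rm new}\le U.$$
In particular there are at most $U$ updates, and $\sum_i(u_i-1)\le U$. At most $U/n^2\le n/2$ iterations are irregular.

**Accuracy.** Put $\Gamma_t=\sum_iw_ir_i^th_i$. Then
$$\Gamma_t\le4\sum_iw_ir_i^tr_i+2\phi\sum_i\varrho_{ti}\beta_i(h_i-4r_i)_+ .$$
By Cauchy–Schwarz the first term is $O(\sqrt{\Delta m/\tau^2})=O(\Delta/\sqrt L)$.

Each $u_i$ is updated at most $L$ times. So the average of $\varrho_{ti}$ over regular $t$ is $O(L)$. By (8), the second term has average $O(\Delta/L^2)$. Hence $\Gamma_t\le\Delta$ with probability $1-O(L^{-2})$.

For a log-concave law with mean slacks $h'$, (F1) bounds the gradient term in Lemma 7 by $\sum_iw_ir_i^t(2h_i'-r_i^t)$. Lemma 7 with $\nu$ therefore gives the first two conditions of (7) for $\mu_t$.

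For the third, apply Lemma 3 with $\mu^\circ=\pi$ to a fair choice between $\mu_t$ and $\nu$. The resulting law has mean slacks $(r^t+h)/2$ and $\delta_i=\frac12(\sqrt{h_i}-\sqrt{r_i^t})^2$. Lemma 7 for this law gives $\langle\lambda(\mu_t),\delta\rangle\lesssim\Delta$, and $\delta_i\ge\frac18(h_i-4r_i^t)_+$.

**Reflections.** Let $A_t=\nabla^2f+\sum_i\beta_i^2a_ia_i^\top/u_i$ and $A=A_1$. The Hessian of $\mu_t$ dominates $A_t/\tau^2$.

Put $V=A_t^{-1}-A^{-1}\succeq0$ and $p_i=\min(1,a_i^\top Va_i/(Nr_i)^2)$. Since $\beta_i^2a_i^\top A_t^{-1}a_i\le u_i$,
$$\textstyle\sum_ip_i\le\operatorname{tr}(AV)\le\sum_i(u_i-1)=\tilde O(m/N^2).$$
We claim that
$$\|a_i\|_{A_t^{-1}}\le\|a_i\|_{A^{-1}}+r_i+L^3N^2p_ir_i+\tau^{-2}\sum_{t'<t}r_i^{t'}.\tag{9}$$
If $p_i<1$, this follows from $Nr_i\sqrt{p_i}\le r_i+N^2p_ir_i$. If $p_i=1$, use $\|a_i\|_{A_t^{-1}}\le\sqrt{u_i}/\beta_i$ and $1/\beta_i\le Nr_i$. Either $u_i=1$, or $u_i=\beta_i\hat r_i^{t'}/(\phi\tau^2)$ for some $t'<t$, and then the AM–GM inequality gives (9).

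When $N_0>1$, the matrix $A$ is $N_0$-adapted to $\mu$. This is Lemma 4(b) with $B=A+\Sigma^{-1}/N_0^2$, because $\operatorname{tr}(\nabla^2Q\,\Sigma)\le2E(\mu)\lesssim\Delta$. Lemma 5 then supplies $\sigma$ for the vector $p$. When $N_0=1$, the contraction of $\mu$ in (F4) serves as $\sigma$.

In both cases $\sigma$ is log-concave with mean slacks $r$, so $\mathbb E_\sigma Q_t\lesssim m/\tau^2$. By (1), $\mathrm{KL}(\mu\|\mu_t)$ and $\mathrm{KL}(\sigma\|\mu_t)$ are $\tilde O(m/N^2)$. By (2), the first three terms of (9) contribute $\tilde O(m)$ to $\sum_i\Lambda_i\|a_i\|_{A_t^{-1}}$.

For the last term, $\mathrm{KL}(\mu_{t'}\|\mu_t)\le E(\mu_{t'})$. So (2) and (F4) give $\langle\Lambda,r^{t'}\rangle=\tilde O(m)$, and $n=\tilde O(\tau^2)$. Each move to $\mu_t$, and each draw from it, therefore takes $\tilde O(\tau m)$ reflections. The epoch takes $\tilde O((n+N)\tau m)=\tilde O(m^{11/8})$.

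**Linear algebra.** Maintain the inverse Hessian and the Gram matrix by the Woodbury formula, in batches of rank at most $\sqrt m$. Each batch costs $O(m^{2.05})$ [LG12], and there are $n+U/\sqrt m=\tilde O(m^{1/4})$ batches. Velocities are generated as $P^{-1}(F^\top\xi'+\sum_i\sqrt{w_i}\,\xi_ia_i)$ with standard Gaussian $\xi,\xi'$, so no factorization is needed.

### E.2 The sequence of epochs

Normalize $\min_Kf=0$, and let $\pi_\theta\propto e^{-\theta f}\mathbf 1_K$ have normalizing constant $Z_\theta$. Dilation about a minimizer gives $Z_{\theta/2}\le2^dZ_\theta$. With the entropy inequality, this yields, for dyadic $\theta\in[1/R,1]$ and any $\mu$,
$$\mathrm{KL}(\pi\|\pi_\theta)\lesssim dL,\qquad\mathrm{KL}(\mu\|\pi_{2\theta})\le3\,\mathrm{KL}(\mu\|\pi_\theta)+2d.\tag{10}$$
The epochs come in three groups.

1. Use $N=1$, with $\pi_{1/R}$ in place of $\pi$. The comparison law is that of $\vartheta X$ with $X\sim\pi$, which has divergence $O(dL)$ from $\pi_{1/R}$. For $\vartheta=1/R$, the uniform law on $\mathbb B(0,1)$ has level 1. Doubling $\vartheta$ at most doubles $h$, so $\log_2R$ epochs reach $\vartheta=1$.
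2. Keep $N=1$ and $\nu=\pi$, and double $\theta$ in each epoch. By (10) the input remains of level 1, so $\log_2R$ epochs reach $\theta=1$.
3. Keep $\nu=\pi$, and double $N$ in each epoch until $N=m^{1/8}$.

There are at most $L$ epochs, so all succeed with probability $1-O(1/L)$. The last target has $\alpha=m^{-1/4}$ and energy $O(Lm^{3/4})$. Markov's inequality turns the expected cost into the bound stated in the lemma. ∎
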